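# De Finetti's Theorem for Symbolic Probability

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper extends de Finetti's representation theorem to symbolic probability (SP). We consider calculi whose supports lie in a commutative semifield. They may be partially ordered, and they include standard and nonstandard probability, families of probabilities, product-based possibility and ranking functions. Trials have finitely many outcomes, and no finite sequence of outcomes is impossible. Mixtures are formed in an extension of the calculus that adds no comparisons, up to an arbitrarily small handicap.

We show that infinite exchangeability guarantees a mixture of independent trials at every finite horizon if and only if the calculus is Archimedean. We also give a postulate that characterizes mixtures in every calculus with roots: given any inconclusive report on further trials, the belief must be, up to an arbitrarily small relative error, the posterior of an exchangeable belief. For two outcomes this is equivalent to the absence of the gambler's fallacy from preferences on bets. The extension cannot always be completely ordered, even when the original calculus is.

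## 1 Introduction

Darwiche and Ginsberg [4] introduced symbolic probability so that Bayesian reasoning could be carried out without numbers. Giang and Sandilya [14] gave it a decision theory. They argued that SP should be read subjectively, with supports elicited from the choices of an agent such as a physician.

A subjective reading also has to account for learning from cases. A physician who sees a series of similar patients speaks of an unknown rate at which a treatment works. For numerical probability, de Finetti's theorem [6] explains such talk. An agent who ignores the order of an unlimited series of trials acts as if they were independent and identically distributed (i.i.d.) given an unknown parameter.

This paper determines what takes the place of that theorem for SP. We assume that supports lie in a commutative semifield, that a trial has finitely many outcomes, and that every finite sequence has nonzero support. Parameters may come from a *faithful extension* of the calculus, defined in section 2. There are three results.

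- In a calculus with roots, an exchangeable belief on $N$ trials is a mixture of i.i.d. beliefs exactly when it can be *backdated*, that is, approximated by the posterior of an exchangeable belief given any inconclusive report on further trials. For two outcomes, this can be tested on the agent's own bets (theorem 1).
- De Finetti's hypothesis, infinite exchangeability, suffices exactly in the Archimedean calculi (theorem 2).
- For numerical probability, exact backdating through one suitable report gives a finite de Finetti theorem with a *relative* error bound, however small the probabilities are (theorem 3).

Section 2 describes the calculi and develops some tools. The postulates and theorems are in section 3. Section 4 discusses earlier results, and section 5 concludes.

The following notation is used throughout. We write $+,\cdot,0,1,\ge$ for the symbols $\oplus,\otimes,\bot,\top,\ge_\oplus$ of [14]. $K$ is a calculus, and $\Phi,\Psi$ are support functions. $H=\{1,\dots,d\}$, with $d\ge2$, is the set of outcomes of a trial. The letters $\alpha,\beta,\gamma,\nu$ denote vectors of counts, and $z^\alpha=\prod_i z_i^{\alpha_i}$. The letter $\delta$ is a positive rational number.

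## 2 Symbolic probability

The operations of [4] are partial, but repeated trials need unrestricted sums and products. Like Weng [20], we place supports in a semiring. We also require conditioning to be a division. These are additional assumptions, and they exclude min-based possibility and objection-based reasoning.

A *calculus* is a commutative semiring $K$, with $0\ne1$, whose nonzero elements $K^\times$ are closed under addition and form a multiplicative group. Put $a\le b$ if $b=a+x$ for some $x$. This is a partial order. Indeed, if $a+x+y=a$ with $x+y\neq 0$, then multiplying by $x/(x+y)$ and adding $ay/(x+y)$ gives $a+x=a$.

Examples are the nonnegative part of an ordered field, possibility $(\mathbb R_+,\max,\times)$ and ranks $(\mathbb Q\cup\{\infty\},\min,+)$. The *product* of a family of calculi is the product of their sets $K^\times$, with one zero adjoined. Powers of $\mathbb R_+$ describe families of probabilities with the same null events.

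Positive rationals have a meaning in every calculus, because $1+\dots+1$ is invertible. In possibility theory they all equal $1$. We say that $K$ *has roots* if every element has an $n$th root for every $n$. Roots are unique, since $a^n=1$ implies that multiplication by $a$ fixes $1+a+\dots+a^{n-1}$.

A *support function* on a finite set gives its elements values in $K$ with sum $1$. Conditioning is $\Phi_A(B)=\Phi(A\cap B)/\Phi(A)$. In [14], a bet on $A$ has binary utility $\langle\Phi(A),0\rangle$, so $\ge$ is preference between bets. To interpret our postulates as statements about bets, we let an independent roulette realize any support function.

We need three more relations:

- $a\lesssim b$ if $a\le nb$ for some positive integer $n$;
- $a\asymp b$ if $a\lesssim b\lesssim a$;
- $a\preceq b$ if $a\le(1+\delta)b$ for every $\delta$.

All three respect sums and products. The last says that $b$ is at least as good as $a$ once the bet with support $a$ is called off on one face of a fair die, however many faces the die has. We call $a,b$ *$\delta$-close* if each is at most $1+\delta$ times the other.

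A calculus $K'\supseteq K$ is a *faithful extension* if, for $a,b\in K$, $a\preceq b$ in $K'$ implies $a\preceq b$ in $K$. It preserves indifference exactly and preference up to the handicap. If $K$ is completely ordered or satisfies $1+1=1$, it preserves preference exactly. Faithfulness is preserved by composition and by unions of chains.

**Lemma 1** *Every calculus has a faithful extension that has roots and contains some $\tau\ne0$ with $n\tau\le1$ for all $n$.*

**Proof:** To adjoin $\tau$, take the monomials $a\tau^i$, with $a\in K^\times$ and $i\in\mathbb Z$, and let a sum keep only its terms of least exponent. This adds no comparisons within $K$.

To adjoin an $n$th root of $a\neq0$, take polynomials in $X$ of degree less than $n$, with the rule $X^n=a$. Sums and products of nonzero elements are nonzero. So there is a calculus of fractions, where $p/q=p'/q'$ means $pq's=p'qs$ for some $s\ne0$. If $b+p/q=c$ with $b,c\in K$, then $bqs+ps=cqs$ for some $s\neq0$. Comparing a coefficient at which $qs$ is nonzero gives $b\le c$ in $K$, and $b=c$ if $p=0$. Repeat this construction transfinitely. ∎

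We study a calculus through two kinds of maps. The first records orders of magnitude. The quotient $K^\times/{\asymp}$ is a lattice-ordered abelian group with join $+$. Every such group is a subdirect product of completely ordered groups [1]. Hence there is a family of surjective group homomorphisms $v:K^\times\to\Gamma_v$ onto completely ordered groups, written additively, such that
$$v(a+b)=\max(v(a),v(b)),\qquad a\lesssim b\iff v(a)\le v(b)\text{ for all }v.$$
We call them *scales* and put $v(0)=-\infty$.

The second kind records numbers. Let $K_b=\{a:a\lesssim1\}$. A *reading* is a semiring homomorphism $\rho:K_b\to\mathbb R_+$. Under pointwise convergence the readings form a compact Hausdorff space $\mathcal X$, which may be empty. Let $\mathcal B$ be the ring of formal differences of elements of $K_b$, and let $[a]$ be the class of $a$. Thus $[a]=[b]$ means $a+c=b+c$ for some $c\in K_b$. Readings extend to $\mathcal B$.

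We use Krivine's theorem [18, section 5.4]. Let $P$ be a subsemiring of a commutative $\mathbb Q$-algebra, containing $\mathbb Q_+$, such that every element of the algebra lies in $P$ after some integer is added. Then $P$ contains every element that is strictly positive under all real homomorphisms that are nonnegative on $P$.

**Lemma 2**

*(i) If $a,b\asymp1$ and $[a]=[b]$, then $a=b$.*

*(ii) If $f\in\mathcal B$ is positive at every reading, then $f=[x]$ for some $x\asymp1$. Hence if $a\lesssim1$, $b\asymp1$ and $\rho(a)<\rho(b)$ for all $\rho$, then $b=a+x$ for some $x\asymp1$.*

*(iii) Every positive continuous function on $\mathcal X$ is a uniform limit of functions $\rho\mapsto\rho(x)$ with $x\asymp1$. In particular, if $Y$ is closed and $\rho_0\notin Y$, some $x\asymp1$ has $\rho(x)<1$ on $Y$ and $\rho_0(x)>1$.*

*(iv) For every proper ideal of $\mathcal B$, some reading vanishes on it.*

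*(v) $2ab\preceq a^2+b^2$ for all $a,b$.*

**Proof:** (i) From $a+c=b+c$, induction gives $na+c=nb+c$. Choose $n$ with $c\le na$ and $c\le nb$. Then $2na=na+nb=2nb$.

(ii) By compactness, $f-1/n$ is positive at every reading for some $n$. Krivine's theorem, applied to the image of $K_b$, gives $f=[1/n+y]$ with $y\in K_b$. For the second claim take $f=[b]-[a]$ and apply (i) to $a+x$ and $b$.

(iii) The image of $\mathcal B$ is dense in $C(\mathcal X)$ by the Stone–Weierstrass theorem. Apply (ii) and Urysohn's lemma.

(iv) Otherwise, by compactness, finitely many elements of the ideal have no common zero. The sum of their squares is a unit by (ii).

(v) We may assume $a+b=1$. The inequality $(a+b)^3\le3(a^2+b^2)(a+b)$ holds term by term, so $a^2+b^2\asymp1$. Apply (ii) to $2ab$ and $(1+\delta)(a^2+b^2)$. ∎

Fix a reading $\rho$. Call $a$ *finite* if $a=p/q$ with $p,q\in K_b$ and $\rho(q)>0$. The finite elements form a semiring to which $\rho$ extends. Put $\rho(a)=\infty$ for the others. For $a\neq0$, either $a$ or $1/a$ is finite, because $a/(1+a)$ and $1/(1+a)$ sum to $1$. Therefore
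$$\Gamma_\rho=K^\times/\{a:0<\rho(a)<\infty\}$$
is a completely ordered group, which we write additively. The class of $a$ is negative exactly when $\rho(a)=0$.

We also use the theorem of the alternative. Suppose a finite system of linear equations and inequalities, with integer coefficients on the unknowns, has no solution. Then some integer combination, with nonnegative multipliers on the inequalities, eliminates the unknowns and leaves a false statement. Fourier–Motzkin elimination proves this in every nonzero divisible completely ordered group.

**Lemma 3** *Let $\rho$ be a reading and $r$ a finite vector over $K^\times$. There are positive real vectors $r^{(n)}$ with $(r^{(n)})^t\to\rho(r^t)$ for every integer vector $t$. Moreover, $P(r^{(n)})/Q(r^{(n)})\to\rho(P(r)/Q(r))$ whenever $P,Q$ are polynomials with natural coefficients and $Q\ne0$ contains every monomial of $P$.*

**Proof:** The vectors $t$ with $0<\rho(r^t)<\infty$ form a group $L$. The map $t\mapsto\log\rho(r^t)$ on $L$ extends to a real linear form $f$. Take finitely many $t$ with $\rho(r^t)=\infty$. No nontrivial nonnegative integer combination of them lies in $L$. By the alternative, some real linear form $w$ vanishes on $L$ and is positive on all of them. The vectors $\exp(f+nw)$ give the required limits on $L$, on these $t$ and on their negatives. A diagonal choice handles all $t$.

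For the last claim, divide $P$ and $Q$ by a monomial of $Q$ whose class in $\Gamma_\rho$ is largest. ∎

An example shows that de Finetti's theorem needs repair. In possibility theory, give possibility $1$ to a sequence with no successes, and $0.5^{\,i-1}$ to a sequence with $i\ge1$ successes. These values ignore order and are consistent across all lengths. A success is fully possible, but two successes are not. In a possibilistic mixture of i.i.d. beliefs, the first fact requires a fully possible hypothesis under which success is fully possible. That hypothesis would make two successes fully possible too.

## 3 Exchangeability with symbolic probability

The *type* of a sequence is its vector of outcome counts. Let $T_k$ be the set of types of length $k$. Fix $N\geq1$, and put $T=T_N$ and $M=|T|$.

A support function $\Phi$ on $H^N$ is *exchangeable* if the support of a sequence depends only on its type $\alpha$. We write this support as $m(\alpha)$. The function is *regular* if no $m(\alpha)$ is zero, and we then put $r_\alpha=1/m(\alpha)$.

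We call $\Phi$ a *mixture* if, in some faithful extension, there are finitely many support functions $\theta_j$ on $H$ and weights $\lambda_j$ with sum $1$ such that
$$m(\alpha)=\sum_j\lambda_j\theta_j^\alpha\qquad(\alpha\in T).\tag{1}$$
The binary utility of [14] is linear in the support function. Under (1), the agent therefore evaluates every act as if the trials were i.i.d. given an unknown parameter $j$.

For $K=\mathbb R_+$ this is the usual notion. A faithful extension of $\mathbb R_+$ has a reading, since otherwise lemma 2(ii) would give $2\le1$. That reading turns (1) into a numerical mixture.

Which beliefs are mixtures? De Finetti asks that further trials can be added without disturbing symmetry. We ask that this remain possible when something is already known about the further trials.

A *report* $E$ is an event that depends on $k$ further trials and on the roulette. It is described by its conditional supports $\ell(s')$ given each $s'\in H^k$. It is *inconclusive* if none of these is zero. The posterior of a support function $\Psi$ on $H^{N+k}$ is
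$$\Psi_E(s)=\frac{\sum_{s'}\Psi(ss')\ell(s')}{\sum_{s'',s'}\Psi(s''s')\ell(s')}\qquad(s\in H^N).$$

A different requirement concerns the $N$ trials alone. Suppose that some trials have been observed and the rest form two blocks of length $l$. Let $U,V$ be disjoint events about the first block and a spin of the roulette. Let $U',V'$ be the same events for the second block and another spin. A bet on repetition, $(U\cap U')\cup(V\cap V')$, should be as good as a bet on alternation, $(U\cap V')\cup(V\cap U')$, up to the handicap. This rules out the gambler's fallacy.

Formally, the three postulates are as follows.

**E1** $\Phi$ belongs to a sequence of regular exchangeable support functions on $H^1,H^2,\dots$, each the marginal of the next. We call such a sequence an *infinite exchangeable belief*.

**E2** For every inconclusive report $E$ on any number $k$ of further trials, and every $\delta$, there is an exchangeable $K$-valued $\Psi$ on $H^{N+k}$ such that $\Psi_E(s)$ is $\delta$-close to $\Phi(s)$ for all $s$.

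**E3** For all $l\le N/2$, $\gamma\in T_{N-2l}$ and $x,y:T_l\to K$,
$$2\sum_{\alpha,\beta}x_\alpha y_\beta\, m(\gamma+\alpha+\beta)\ \preceq\ \sum_{\alpha,\beta}(x_\alpha x_\beta+y_\alpha y_\beta)\,m(\gamma+\alpha+\beta).$$

In E3, $x_\alpha$ and $y_\alpha$ are the conditional supports of $U$ and $V$, summed over blocks of type $\alpha$. Up to a common factor they are arbitrary.

All our routes to (1) pass through one algebraic condition. A *relation* is a vector $t\in\mathbb Z^T$ with $\sum_\alpha t_\alpha\alpha=0$. Its entries sum to zero. Write $t=t^+-t^-$ with nonnegative parts of disjoint support. For a reading $\rho$, put $c(t)=\rho(r^t/(1+r^t))$, so that $c(t)+c(-t)=1$. Consider the homogeneous equations
$$c(-t)\,x^{t^+}=c(t)\,x^{t^-}\quad\text{for all relations }t,\qquad x\in\mathbb R_+^T.\tag{2}$$
A regular exchangeable $\Phi$ is *balanced* if the following hold.

**B1** $r^t\lesssim1$ for every relation $t$ with exactly one negative entry.

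**B2** For every reading, the vector $\mathbf 1=(1,\dots,1)$ is a sum of solutions of (2).

Balance persists in every extension of $K$, since readings restrict to readings. When $r$ is a positive real vector and $c(t)=r^t/(1+r^t)$, the vector $(r_\alpha z^\alpha)_\alpha$ solves (2) for every $z\in\mathbb R_+^d$.

By Carathéodory's theorem, $M$ summands suffice in any sum of solutions. The summands are nonnegative, so compactness gives a *limit principle*. If coefficients $c_n$ converge pointwise to $c$, and vectors converging to $\mathbf 1$ are sums of solutions for $c_n$, then $\mathbf 1$ is a sum of solutions for $c$.

**Lemma 4** *In any calculus, a balanced $\Phi$ is a mixture.*

**Proof:** By lemma 1 we may assume that $K$ has roots and contains $\tau$. Then all the groups $\Gamma_v$ and $\Gamma_\rho$ are divisible, and each $\Gamma_\rho$ is nonzero. Let $D=N(N+1)^{d-1}$. For each scale and each reading we construct a homomorphism from $K$ to a calculus in which
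$$m(\alpha)=\sum_{j=1}^{MD}z_j^\alpha\qquad(\alpha\in T)\tag{3}$$
has a solution with all coordinates nonzero. We then take the product of these calculi.

*Step 1: scales.* Fix $v$ and put $h(\beta)=v(r_\beta)$. For each $\alpha$ there is $\eta_\alpha\in\Gamma_v^d$ such that $h(\beta)+\eta_\alpha\cdot\beta\le0$ for all $\beta$, with equality at $\alpha$. Otherwise the alternative gives a relation $t$, negative only at $\alpha$, with $t\cdot h>0$, contrary to B1. Thus $v(m(\beta))=\max_\alpha\eta_\alpha\cdot\beta$. Repeating terms, we obtain (3) in the calculus $(\Gamma_v\cup\{-\infty\},\max,+)$.

*Step 2: an approximate solution at a reading.* Fix $\rho$ and a solution $x$ of (2), with support $S$. We find $y\in(K^\times)^d$ and a positive real vector $\zeta$ such that every $r_\alpha y^\alpha$ is finite and
$$\rho(r_\alpha y^\alpha)\,\zeta^\alpha=x_\alpha.\tag{4}$$

Let $h(\alpha)$ be the class of $r_\alpha$ in $\Gamma_\rho$. Let $t$ be a relation that is nonnegative outside $S$, so that $x^{t^-}>0$. If $t$ vanishes outside $S$, then (2) gives $\rho(r^t)=x^{t^+}/x^{t^-}\in(0,\infty)$, and $t\cdot h=0$. Otherwise $x^{t^+}=0$, so $c(t)=0$ and $t\cdot h<0$.

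By the alternative, some $\eta\in\Gamma_\rho^d$ makes $h(\alpha)+\eta\cdot\alpha$ zero on $S$ and negative elsewhere. Let $y$ represent $\eta$. The vector with entries $\log(x_\alpha/\rho(r_\alpha y^\alpha))$, $\alpha\in S$, is orthogonal to every relation supported in $S$. Its entries are therefore a linear function of $\alpha$, which gives $\zeta$.

By B2, we obtain pairs $(y_j,\zeta_j)$, $1\le j\le M$, for which the left sides of (4) sum to $1$ for every $\alpha$.

*Step 3: removing the error.* Let $O$ be the localization of $\mathcal B\otimes_{\mathbb Q}\mathbb R$ at the kernel of the map to $\mathbb R$ induced by $\rho$. The map $a\mapsto[a]\in O$ extends to all finite elements. The elements
$$e_\alpha=\sum_j[r_\alpha y_j^\alpha]\,\zeta_j^\alpha$$
have residue $1$, so they are units.

The numbers $\langle\alpha\rangle=\sum_i\alpha_i(N+1)^{i-1}$ are distinct and lie between $1$ and $D$. Put $p_{\langle\alpha\rangle}=D/e_\alpha$, and put $p_k=D$ for the other $k\in\{1,\dots,D\}$. Newton's identities give a monic polynomial $f$ of degree $D$ over $O$ whose roots have power sums $p_1,\dots,p_D$. Its residue is $(X-1)^D$.

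Let $O'=O[\xi_1,\dots,\xi_D]$ be the splitting algebra of $f$. It is a free $O$-module of rank $D!$, so it contains $O$. Each maximal ideal of $O'$ contains that of $O$, and hence contains every $\xi_l-1$. Thus $O'$ is local with residue field $\mathbb R$, and
$$\frac1D\sum_l\xi_l^{\langle\alpha\rangle}=\frac1{e_\alpha}.\tag{5}$$

*Step 4: a calculus at the reading.* Consider pairs $(a,x)$, where $a\in K^\times$ and $x\in O'$ has positive residue. Multiply them coordinatewise and define
$$(a,x)+(b,y)=\Big(a+b,\ \Big[\frac a{a+b}\Big]x+\Big[\frac b{a+b}\Big]y\Big).$$
With any bracketing, $\sum_i(a_i,x_i)=(a,x)$, where $a=\sum_i a_i$ and $x=\sum_i[a_i/a]x_i$. So addition is associative and multiplication distributes over it. Also,
$$[a/s]\,x=\sum_i[a_i/s]\,x_i\quad\text{whenever all }a_i/s\text{ are finite}.\tag{6}$$

Identify $(a,x)$ with $(a',x')$ when $a/a'$ is finite and $[a/a']x=x'$. This is the quotient by the subgroup of pairs $(b,[b]^{-1})$ with $0<\rho(b)<\infty$. It also respects addition: add $(b,y)$ to both pairs and use (6) with $s=a'+b$. Adjoining zero gives a calculus $K_\rho$ and a homomorphism $a\mapsto(a,1)$.

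Let $z_{jl}$ have $i$th coordinate
$$\big(y_{ji},\ D^{-1/N}\zeta_{ji}\,\xi_l^{(N+1)^{i-1}}\big).$$
By (5), and by (6) with $s=1$, we have $\sum_{j,l}r_\alpha z_{jl}^\alpha=1$ in $K_\rho$. This is (3).

*Step 5: the product.* Let $K'$ be the product of the calculi from steps 1 and 4. Then (3) has a solution in $K'$.

The map $K\to K'$ is injective. Suppose that nonzero $a,b$ have the same image. The scales give $a/b\asymp1$. If $f=[a/b]-1$ were nonzero in $\mathcal B$, lemma 2(iv) would give a reading that vanishes on its annihilator $I$. The annihilator of $f$ in $\mathcal B\otimes\mathbb R$ is $I\otimes\mathbb R$. So $f$ would remain nonzero in $O$ and $O'$, and $a,b$ would differ in $K_\rho$. Hence $f=0$, and $a=b$ by lemma 2(i).

The extension is faithful. Suppose that $a\preceq b$ in $K'$, with $a,b\in K^\times$. The scales give $a/b\lesssim1$. In $K_\rho$, the element $(1+\delta,1)$ equals either $(a/b,1)$ or some $(a/b,1)+(c,x)$. In the second case $a/b+c$ is finite, and so is $c$. By (6), $\rho(a/b)\le1+\delta$ in both cases. This holds for all $\rho$ and $\delta$, so lemma 2(ii) gives $a/b\preceq1$ in $K$.

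Finally, let $\sigma_j$ be the sum of the coordinates of $z_j$. Put $\theta_j=z_j/\sigma_j$ and $\lambda_j=\sigma_j^N$. Summing (3) over all sequences gives $\sum_j\lambda_j=1$. ∎

Next we rewrite E2. For a report on $k$ trials, let $g_\beta$ be the sum of $\ell(s')$ over sequences of type $\beta$. Up to a common factor, every $g:T_k\to K^\times$ arises in this way. Put $g=0$ outside $T_k$. For $\nu\in T_{N+k}$ define
$$G_\nu=\sum_{\alpha\in T}r_\alpha g_{\nu-\alpha},\qquad q_{\nu\alpha}=r_\alpha g_{\nu-\alpha}/G_\nu.$$
Then $\sum_\alpha q_{\nu\alpha}=1$. Postulate E2 says that, for every $g$ and $\delta$, there are $W_\nu\in K$ such that
$$\sum_\nu W_\nu q_{\nu\alpha}\ \text{ is $\delta$-close to }1\qquad(\alpha\in T).\tag{7}$$
Given $\Psi$, take $W_\nu$ to be $G_\nu/\Psi(E)$ times the support of a sequence of type $\nu$. Conversely, normalize $W_\nu/G_\nu$ to a support function, which costs at most another factor $1+\delta$. Summing (7) over $\alpha$ shows that $\sum_\nu W_\nu\le(1+\delta)M$.

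The *levelling report* of order $k\ge2$ concerns $k-1$ further blocks of $N$ trials. It says that all the blocks passed independent tests, where the support for passing is inversely proportional to the $\Phi$-support of the block's type. Its $g$ is, up to a factor, the array of coefficients of $(\sum_\alpha r_\alpha X^\alpha)^{k-1}$.

**Lemma 5** *There is $C=C(d,N)$ with the following property. For every positive real vector $r$, the levelling report of any order $k\geq2$, and every $\nu\in T_{kN}$, some $z\in\mathbb R_+^d$ satisfies*
$$\sum_\alpha|q_{\nu\alpha}-r_\alpha z^\alpha|\le C\sqrt{\log k/k}.$$

**Proof:** Let $P(\nu)=\{y\in\mathbb R_+^T:\sum_\alpha y_\alpha\alpha=\nu\}$. Give each integer point $n$ of $P(\nu)$ probability proportional to $\binom kn r^n$, where $\binom kn$ is the multinomial coefficient. Then $q_{\nu\alpha}$ is the mean of $n_\alpha/k$.

Let $y^*$ maximize $F(y)=\sum_\alpha y_\alpha\log(r_\alpha/y_\alpha)$ on $P(\nu)$. A scaled multinomial distribution gives a point of $P(\nu)$ that is positive at every type using only outcomes present in $\nu$. Since $-y\log y$ has infinite slope at $0$, $y^*$ is positive at these types too. Lagrange's condition gives $y^*_\alpha=kr_\alpha z^\alpha$, with $z_i=0$ when $\nu_i=0$. By Pinsker's inequality, every $y\in P(\nu)$ satisfies
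$$F(y^*)-F(y)=\sum_\alpha y_\alpha\log(y_\alpha/y^*_\alpha)\ge\|y-y^*\|_1^2/(2k).$$

In each orthant, the real solutions of $\sum_\alpha t_\alpha\alpha=0$ form a cone generated by finitely many relations. These generators depend only on $d,N$. Express $n-y^*$ in the generators for its orthant, and round the coefficients down. This gives a relation $t$ that lies coordinatewise between $0$ and $n-y^*$, with $\|t\|_1\ge\|n-y^*\|_1-C_0(d,N)$.

Both $n-t$ and $y^*+t$ lie in $P(\nu)$. Concavity in each coordinate gives
$$F(n-t)-F(n)\ge F(y^*)-F(y^*+t)\ge\|t\|_1^2/(2k).$$
The weight $\binom knr^n$ lies between $(k+1)^{-M}k^ke^{F(n)}$ and $k^ke^{F(n)}$. Comparing $n$ with $n-t$, we see that $n$ has probability at most $(k+1)^M\exp(-\|t\|_1^2/(2k))$.

There are at most $(k+1)^M$ integer points. Hence $\|n-y^*\|_1$ exceeds $C_0+\sqrt{2k(2M+1)\log(k+1)}$ with probability at most $1/(k+1)$. It never exceeds $2k$. Take the mean and divide by $k$. ∎

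**Theorem 1** *Let $K$ be a calculus with roots and $\Phi$ a regular exchangeable support function on $H^N$.*

*(a) $\Phi$ is a mixture if and only if it satisfies E2.*

*(b) Every mixture satisfies E3. If $d=2$, then E3 implies that $\Phi$ is a mixture.*

**Proof:** *A mixture satisfies E2.* Let (1) hold in a faithful extension $K'$. Given $g$, put $g(\theta)=\sum_\beta g_\beta\theta^\beta\ne0$ and
$$W'_\nu=G_\nu\sum_j\lambda_j\theta_j^\nu/g(\theta_j).$$
Then $\sum_\nu W'_\nu q_{\nu\alpha}=1$ and $\sum_\nu W'_\nu=M$. It follows that $\sum_\nu q_{\nu\alpha}\asymp1$ in $K'$, and hence in $K$. It remains to replace $W'$ by elements of $K$.

Let $Y$ be the set of readings of $K$ at which the real system $\sum_\nu w_\nu\rho(q_{\nu\alpha})=1$, $\alpha\in T$, has a nonnegative solution. It is closed, because solutions have sum $M$. It contains the restriction of every reading of $K'$. If $\rho_0\notin Y$, choose $x$ as in lemma 2(iii). Then $x\le1$ in $K'$ by lemma 2(ii), so $x\preceq1$ in $K$. This contradicts $\rho_0(x)>1$. Hence $Y=\mathcal X$.

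Near each reading, one fixed positive vector solves the system within a prescribed error. A partition of unity gives positive continuous functions that do so everywhere. Approximate them by elements $W_\nu\asymp1$, using lemma 2(iii). If $\mathcal X$ is empty, take $W_\nu=1$. Then $\sum_\nu W_\nu q_{\nu\alpha}\asymp1$, and all its readings are as near $1$ as we wish. Lemma 2(ii) gives (7).

*E2 implies B1.* For $\beta\in T_{(d-1)N}$, let $g_\beta$ be the sum of $r^y$ over the vertices $y$ of the polytope $P(\beta)$ defined in lemma 5. The vertices are rational, so this makes sense in a calculus with roots.

Fix a scale $v$, and put $h(\alpha)=v(r_\alpha)$. Let $\hat h(\nu)$ be the maximum of $y\cdot h$ over rational $y\in P(\nu)$. It is attained at a vertex, it is superadditive in $\nu$, and $v(g_\beta)=\hat h(\beta)$.

For $\nu\in T_{dN}$, an optimal vertex has at most $d$ nonzero coordinates, and they sum to $d$. Some coordinate $y_\gamma$ is therefore at least $1$. Subtracting $1$ from it gives
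$$\hat h(\nu)\le h(\gamma)+\hat h(\nu-\gamma)\le v(G_\nu).$$
In (7), all $v(W_\nu)$ and $v(q_{\nu\alpha})$ are at most $0$. So for each $\alpha$, some $\nu$ has $v(q_{\nu\alpha})=0$. For this $\nu$,
$$h(\alpha)+\hat h(\nu-\alpha)=v(G_\nu)\ge\hat h(\nu)\ge\hat h(\alpha)+\hat h(\nu-\alpha).$$
Thus $h(\alpha)\ge\hat h(\alpha)$. If a relation $t$ is negative only at $\alpha$, then $t^+/|t_\alpha|\in P(\alpha)$, so $t\cdot h\le0$. This holds for every scale, which proves B1.

*E2 implies B2.* Fix $\rho$ and take the levelling report of order $k$. Apply lemma 5 to the real vectors $r^{(n)}$ of lemma 3, and pass to a convergent subsequence. This shows that each vector $(\rho(q_{\nu\alpha}))_\alpha$ is within $C\sqrt{\log k/k}$ of a solution of (2).

Now apply $\rho$ to (7) with $\delta=1/k$. Since $\sum_\nu\rho(W_\nu)\le2M$, we obtain sums of solutions that converge to $\mathbf 1$ as $k\to\infty$. The limit principle gives B2, and lemma 4 completes (a).

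*A mixture satisfies E3.* Apply lemma 2(v) to $\sum_\alpha x_\alpha\theta_j^\alpha$ and $\sum_\alpha y_\alpha\theta_j^\alpha$. Multiply by $\lambda_j\theta_j^\gamma$, sum over $j$, and use faithfulness.

*For $d=2$, E3 implies balance.* Let $m_i$ be the support of a sequence with $i$ successes. For $e\in\{0,1\}$ and $0\le i,j\le\lfloor(N-e)/2\rfloor$, put
$$h^e_{ij}=m_{i+j+e}\big/\sqrt{m_{2i+e}\,m_{2j+e}}.$$
Use E3 with $l=\lfloor(N-e)/2\rfloor$ and $e$ observed successes. Take $x_i=a_i/\sqrt{m_{2i+e}}$ and $y_i=b_i/\sqrt{m_{2i+e}}$, where $a,b$ are nonnegative rational vectors.

Unit vectors give $h^e_{ij}\preceq1$. In particular, $m_j^2\preceq m_{j-1}m_{j+1}$. For every relation $t$,
$$r^t=\prod_{0<j<N}\Big(\frac{m_j^2}{m_{j-1}m_{j+1}}\Big)^{n_j},\qquad n_j=\sum_i t_i\max(i-j,0).$$
If $t$ has one negative entry, Jensen's inequality gives $n_j\ge0$. This proves B1.

Fix $\rho$. General $a,b$ give $(a-b)^{\mathsf T}\rho(h^e)(a-b)\ge0$, so both matrices $\rho(h^e)$ are positive semidefinite. Let $\mu=1/r^{(n)}$, with $r^{(n)}$ from lemma 3. The matrices $h^e$ formed from $\mu$ converge to $\rho(h^e)$, and $\mu_j^2\le2\mu_{j-1}\mu_{j+1}$ for large $n$.

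Put $\omega_i=\mu_{i+1}/\mu_i$ for $i<N$, put $\omega_N=\omega_{N-1}$, and define
$$w_j=\sum_{i=0}^N\ \sum_{p=1}^{N+1}\mu_i\,\omega_i^{\,j-i}\,p^j.$$
Since $\omega_j\ge\omega_{j-1}/2$, we have $w_j\le C_1\mu_j$, where $C_1$ depends only on $N$.

Vandermonde matrices are nonsingular. So there is $c_1=c_1(N)>0$ such that, for every polynomial of degree at most $N$, its squared values at $1,\dots,N+1$ sum to at least $c_1$ times the sum of its squared coefficients. For every real vector $f$, this gives
$$\sum_{j,j'}f_jf_{j'}w_{j+j'+e}\ \ge\ c_1\sum_i\sum_jf_j^2\mu_i\omega_i^{2j+e-i}\ \ge\ c_1\sum_jf_j^2\mu_{2j+e}.$$
Hence, for each $\varepsilon>0$ and all large $n$, both Hankel matrices $((\mu+\varepsilon w)_{i+j+e})$ are positive definite.

The truncated Stieltjes moment theorem [3] says that a sequence with this property is the moment sequence of a finitely supported measure on $[0,\infty)$. So the vector $(1+\varepsilon w_j/\mu_j)_j$ is a sum of solutions of (2) for $r^{(n)}$. Let $\varepsilon\to0$, taking $n$ sufficiently large and tending to infinity. The limit principle gives B2, and lemma 4 completes (b). ∎

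We now return to de Finetti's own hypothesis. Call $K$ *Archimedean* if, for all nonzero $a,b,c$,
$$a\le b+c/n\ \text{ for all }n\ge1\quad\Longrightarrow\quad a\preceq b.$$
Standard probability and all its powers are Archimedean. Possibility, ranks and ordered fields with infinitesimals are not. The next theorem does not assume roots.

**Theorem 2** *The following are equivalent for a calculus $K$.*

*(i) $K$ is Archimedean.*

*(ii) For all $d$ and $N$, every support function on $H^N$ that satisfies E1 is a mixture.*

*(iii) Every regular infinite exchangeable belief with two outcomes satisfies $\Phi(S_2)\preceq\Phi_{S_1}(S_2)$, where $S_i$ is success at trial $i$.*

**Proof:** *(i) implies (ii).* For every reading, $\rho\circ\Phi$ is the marginal of an infinite exchangeable numerical probability. By the classical theorem [6] and Carathéodory's theorem, it is a finite numerical mixture.

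Let $t$ be a relation with one negative entry. Hölder's inequality gives $\rho(m^{t^-})\le\rho(m^{t^+})$ for every $\rho$. By lemma 2(ii), $m^{t^-}\le m^{t^+}+1/n$ for all $n$. So (i) gives $r^t\preceq1$, which proves B1.

Let $Y$ be the set of readings at which B2 holds. It is closed by the limit principle. Put $e=\prod_\alpha m(\alpha)$. If $\rho(e)>0$, divide the $\alpha$th coordinate of each term of the numerical mixture by $\rho(m(\alpha))$. This expresses $\mathbf 1$ as a sum of solutions of (2), so $\rho\in Y$.

Suppose that $\rho_0\notin Y$, and choose $x$ as in lemma 2(iii). Then $\rho(ex)\le\rho(e)$ at every reading, so $ex\le e+1/n$ for all $n$. By (i), $x\preceq1$, contrary to $\rho_0(x)>1$. Thus B2 holds, and lemma 4 applies.

*(ii) implies (iii).* Take $N=2$, and let $p_j$ be the support of success under $\theta_j$. By lemma 2(v),
$$\Phi(S_1)^2=\sum_{i,j}\lambda_i\lambda_jp_ip_j\preceq\sum_{i,j}\lambda_i\lambda_j\frac{p_i^2+p_j^2}2=\Phi(S_1\cap S_2).$$
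By faithfulness this holds in $K$. Divide by $\Phi(S_1)=\Phi(S_2)$.

*(iii) implies (i).* Let $a,b,c$ be nonzero, with $a\le b+c/n$ for all $n$. Put
$$\sigma=2(a+b+c),\qquad z=a/\sigma,\qquad p=b/\sigma,\qquad\bar p=(2a+b+2c)/\sigma.$$
Then $p+\bar p=1$, and $\rho(z)\le\rho(p)\le1/2$ at every reading.

Let $e_0=0$ and $e_j=z(1+\bar p+\dots+\bar p^{\,j-1})$. We have $\rho(e_j)\le1-\rho(\bar p)^j<1$. Lemma 2(ii) gives $w_j\asymp1$ with $e_j+w_j=1$. Lemma 2(i) then gives $w_j=z\bar p^{\,j}+w_{j+1}$.

Give a sequence with $i$ successes and $j$ failures the support $w_j$ if $i=0$, and $zp^{i-1}\bar p^{\,j}$ if $i\ge1$. The empty sequence has support $1$, and each support is the sum of those of its two continuations. This is a regular infinite exchangeable belief with $\Phi(S_2)=z$ and $\Phi_{S_1}(S_2)=p$. By (iii), $z\preceq p$, that is, $a\preceq b$. ∎

One extension can serve all horizons of a given infinite belief in (ii). Balance persists in extensions, so we may apply lemma 4 for $N=1,2,\dots$ in turn and take the union.

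The uniformity in lemma 5 also has a consequence for ordinary numbers.

**Theorem 3** *There are $k_0$ and $C'$, depending only on $d$ and $N$, with the following property. Let $\Phi$ be a regular exchangeable numerical probability on $H^N$, and let $E$ be its levelling report of order $k\ge k_0$. If $\Phi=\Psi_E$ for an exchangeable probability $\Psi$ on $H^{kN}$, then some numerical mixture $\Phi'$ satisfies*
$$\Big|\frac{\Phi'(s)}{\Phi(s)}-1\Big|\le C'\sqrt{\log k/k}\qquad(s\in H^N).$$

**Proof:** Here the sums in (7) equal $1$, and $\sum_\nu W_\nu=M$. Take $z_\nu$ from lemma 5, and put $m'(\alpha)=\sum_\nu W_\nu z_\nu^\alpha$. Then $|m'(\alpha)/m(\alpha)-1|\le MC\sqrt{\log k/k}$. Once this bound is at most $1/2$, normalizing $m'$ multiplies it by at most $4$. ∎

Extendibility to a given finite length gives no such bound. Draw without replacement from a large urn with one success, and mix this belief with a fair coin of very small weight. The ratio $\Phi(S_1\cap S_2)/\Phi(S_1)^2$ can be arbitrarily small, whereas it is at least $1$ for a mixture.

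Two examples mark the limits of theorem 1.

First, part (b) does not extend to three outcomes. Take $N=3$ and rational ranks, and assign ranks to sequences by type as in table 1.

| Types | 300, 030, 003 | 120, 012, 201 | 111 | 210, 021, 102 |
|---|---|---|---|---|
| Rank $\kappa$ | 0 | 2 | 3 | 4 |

Table 1: A belief that satisfies E3 but is not a mixture

For single outcomes $\gamma,\alpha,\beta$ we have $2\kappa(\gamma+\alpha+\beta)\ge\kappa(\gamma+2\alpha)+\kappa(\gamma+2\beta)$. This gives E3 term by term. But 111 is the average of the three types in the last column and has a smaller rank, so B1 fails.

Second, partial orders cannot be avoided. Let $K$ consist of the nonnegative real Puiseux series in an infinitesimal $\varepsilon$. This calculus is completely ordered. For two tosses, give each matching pair support $\frac14-\varepsilon^2$ and each alternating pair support $\frac14+\varepsilon^2$.

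The complex Puiseux series with positive real leading coefficient, together with zero, form a faithful extension. There our belief is the equal mixture of two coins with biases $\frac12\pm i\varepsilon$.

No completely ordered extension can represent it. In such an extension $a^2+b^2\ge2ab$ holds exactly, because $a=b+x$ implies $a^2+b^2=2ab+x^2$. Every mixture would then support matching at least as much as alternation. So symbolic, partially ordered parameters can be needed even for a nonstandard numerical belief.

## 4 Related works

Giang and Sandilya [14] and Weng [20] derive utility representations for a given symbolic or semiring-valued belief. They do not treat repeated trials.

The closest earlier result is due to Spohn [19]. He represents symmetric ranking functions on binary sequences, under a concavity condition, as mixtures of ranking functions with independent trials. Theorem 1(b) gives a representation of this kind, at finite horizons, in every calculus with roots. Theorem 1(a) allows any finite number of outcomes.

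Blekherman, Rincón, Sinn, Vinzant and Yu [2] describe tropicalized moment cones by convexity, and distinguish this from the midpoint convexity imposed by squares. Condition B1, step 1 of lemma 4 and table 1 reflect those facts. A general calculus also has numerical and infinitesimal information within each order of magnitude, and the remaining steps of lemma 4 deal with it.

De Cooman, Quaeghebeur and Miranda [5] prove a representation theorem for exchangeable lower previsions, which covers sets of numerical probabilities. Fritz, Gonda and Perrone [10] prove the theorem in Markov categories with conditionals, suitable distribution objects and countable products. These results give sufficient conditions. Theorem 2 gives a necessary and sufficient condition within the class of semifields. Its item (iii) is the principle of instantial relevance, whose numerical derivation from de Finetti's theorem is classical [11].

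Diaconis and Freedman bound the total variation error for finite exchangeable sequences [7], and obtain related bounds from conditional limit theorems [8]. Lemma 5 is a conditional limit theorem whose constant is independent of the weights. Its rounding step is the proximity argument of separable convex optimization [16]. Theorem 3 uses a different hypothesis from [7] and controls relative error. Kerns and Székely [17] represent all finite exchangeable probabilities by signed mixtures. Our weights are supports, and table 1 shows that (1) is a real restriction.

Several tools are borrowed. Lemma 2 rests on Krivine's theorem and is close to Fritz's comparison theorems for semifields [9], where nilpotent infinitesimals also appear. Equations such as (2) describe closures of exponential families [13] and degenerations of toric varieties [12]. Reports are dual to positive polynomial multipliers, studied by Pólya and Handelman [15].

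## 5 Conclusion

For regular beliefs with values in a semifield, infinite exchangeability guarantees an unknown parameter exactly in the Archimedean calculi. The parameter itself does not depend on an Archimedean property. In every calculus with roots, it exists in a faithful extension exactly when the belief can be backdated through every inconclusive report. For two outcomes, this can be read from preferences between bets on repetition and bets on alternation.

Our representations concern finite horizons, and we make no claim that they are unique. We have not treated beliefs that exclude some sequences, or calculi such as min-based possibility in which conditioning is not a division. We also leave open when a partially ordered calculus has a representing extension that preserves its preferences with no handicap at all.

## References

[1] G. Birkhoff. *Lattice Theory*, 3rd ed., chapter XIII. AMS, 1967.

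[2] G. Blekherman, F. Rincón, R. Sinn, C. Vinzant and J. Yu. Moments, sums of squares, and tropicalization. arXiv:2203.06291.

[3] R. Curto and L. Fialkow. Recursiveness, positivity, and truncated moment problems. *Houston J. Math.* 17, 1991.

[4] A. Darwiche and M. Ginsberg. A symbolic generalization of probability theory. *Proc. AAAI*, 1992.

[5] G. de Cooman, E. Quaeghebeur and E. Miranda. Exchangeable lower previsions. *Bernoulli* 15, 2009.

[6] B. de Finetti. La prévision: ses lois logiques, ses sources subjectives. *Ann. Inst. H. Poincaré* 7, 1937.

[7] P. Diaconis and D. Freedman. Finite exchangeable sequences. *Ann. Probab.* 8, 1980.

[8] P. Diaconis and D. Freedman. Conditional limit theorems for exponential families and finite versions of de Finetti's theorem. *J. Theoret. Probab.* 1, 1988.

[9] T. Fritz. Abstract Vergleichsstellensätze for preordered semifields and semirings I, II. arXiv:2003.13835 and arXiv:2112.05949.

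[10] T. Fritz, T. Gonda and P. Perrone. De Finetti's theorem in categorical probability. arXiv:2105.02639.

[11] H. Gaifman. Applications of de Finetti's theorem to inductive logic. In *Studies in Inductive Logic and Probability I*, 1971.

[12] L. García-Puente, F. Sottile and C. Zhu. Toric degenerations of Bézier patches. *ACM Trans. Graph.* 30, 2011.

[13] D. Geiger, C. Meek and B. Sturmfels. On the toric algebra of graphical models. *Ann. Statist.* 34, 2006.

[14] P. H. Giang and S. Sandilya. Decision making for symbolic probability. *Proc. UAI*, 2004. arXiv:1207.4111.

[15] D. Handelman. Positive polynomials and product type actions of compact groups. *Mem. Amer. Math. Soc.* 320, 1985.

[16] D. Hochbaum and J. G. Shanthikumar. Convex separable optimization is not much harder than linear optimization. *J. ACM* 37, 1990.

[17] G. J. Kerns and G. Székely. De Finetti's theorem for abstract finite exchangeable sequences. *J. Theoret. Probab.* 19, 2006.

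[18] M. Marshall. *Positive Polynomials and Sums of Squares*. AMS, 2008.

[19] W. Spohn. Enumerative induction and lawlikeness. *Philosophy of Science* 72, 2005.

[20] P. Weng. Axiomatic foundations for a class of generalized expected utility: algebraic expected utility. *Proc. UAI*, 2006. arXiv:1206.6867.
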